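# How Far Minimization Without Shift or Variance Inflation Extends: Bounded Features and a Sharp Memory Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Tao and Zhang (2026) gave a minimization method for discrete covariates with imbalance bounded in probability, no shift and no variance inflation. They asked for an extension to general feature maps. We consider i.i.d. square-integrable features under a spread-out or lattice condition. We prove that a time-invariant biased coin, driven by the current imbalance with negative feedback, can have these properties if and only if the features are bounded. The obstruction is memory. Suppose that a time-homogeneous procedure satisfies an ergodicity condition, keeps its allocation probabilities within $\delta$ of the target, and balances the features without shift or inflation. Then it needs at least $\ell/(4\delta)-O(1)$ steps to forget a unit of leverage $\ell$. When fourth moments are finite, procedures tuned to the covariate law come arbitrarily close to this constant. We also bound from below the imbalance of every design that has no shift or inflation at a given sample size.

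## 1 Introduction

Minimization (Pocock and Simon, 1975) assigns each unit with a coin biased against the current imbalance. Ma et al. (2024) extended this form of covariate-adaptive randomization to general covariate features. Such procedures can harm covariates that they do not balance. The imbalance of an additional covariate may have a larger variance than under complete randomization (CR) (Zhao et al., 2024). Under unequal allocation it may grow linearly, which is called a shift (Liu et al., 2025). Zhao and Hu (2026) computed the inflation of the sign-based coin for a scalar feature and found 57% in a normal example.

Several remedies have appeared. Zhang (2026) removes both defects by letting the feedback fade, and the imbalance bound then grows with the sample size. Fang and Ma (2026a) keep the imbalance bounded in probability and remove the shift, without a general variance guarantee. For the margins of discrete covariates, Tao and Zhang (2026) obtain all three properties from a time-invariant biased coin. They leave general feature maps and imbalance measures as an open direction.

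We show that this kind of rule extends exactly to bounded features. The inflation results above concern particular coins. Ours covers every biased coin that depends on the past only through the imbalance and has negative feedback in some norm, even a coin tuned to the covariate law. It assumes second moments and a spread-out or lattice condition. A single normal covariate therefore excludes all these coins.

The result follows from a lower bound for suitably ergodic time-homogeneous procedures with an arbitrary internal state. To avoid inflation, such a procedure must remember an outlying unit for a time quadratic in the size of its features. An imbalance under negative feedback forgets the unit in linear time. A procedure that stores one extra unit shows that the leading constant is sharp when fourth moments are finite.

Section 2 defines the framework and this procedure. Section 3 states the results, and Section 4 lists open questions. The proofs are in the appendix.

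## 2 Framework and a Procedure with One Register

### 2.1 Setting

Units enter a two-arm trial with target proportion $\pi\in(0,1)$. Unit $i$ has covariates $X_i$, features $\phi(X_i)\in\mathbb R^d$ and assignment $T_i\in\{0,1\}$. An additional covariate $Z_i$ may be a function of $X_i$ or may be unobserved. Write
$$v=\pi(1-\pi),\qquad D_n(Z)=\sum_{i=1}^n(T_i-\pi)Z_i,\qquad \Lambda_n=\sum_{i=1}^n(T_i-\pi)\phi(X_i).$$

**Assumption 1.** The pairs $(X_i,Z_i)$ are i.i.d. copies of $(X,Z)$. Both $\mathbb E Z^2$ and $\mathbb E\|\phi(X)\|^2$ are finite, and $\Sigma=\mathbb E[\phi(X)\phi(X)^\top]$ is nonsingular.

Nonsingularity is achieved by deleting redundant coordinates. The *leverage* of $x$ is $\ell(x)=\phi(x)^\top\Sigma^{-1}\phi(x)$. Unless stated otherwise, we choose coordinates with $\Sigma=I$, so that $\ell(x)=\|\phi(x)\|^2$. Let $\Pi Z$ be the linear projection of $Z$ on $\phi(X)$.

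A procedure is *non-inflating* if, for every $Z$ as in Assumption 1, the sequence $n^{-1/2}D_n(Z)$ is tight and all its subsequential limit laws have second moment at most $v\mathbb EZ^2$, the value under CR. This excludes both shift and variance inflation. It follows from the conclusion of Theorem 3.2 of Tao and Zhang (2026), namely
$$n^{-1/2}D_n(Z)\xrightarrow{d}\mathcal N\big(0,\ v\,\mathbb E(Z-\Pi Z)^2\big)\quad\text{for every }Z.\tag{1}$$

### 2.2 Memory time and imbalance-driven rules

A *time-homogeneous procedure* keeps a state $S_k$ in a standard Borel space. It sets $T_{k+1}=1$ with probability $g(S_k,X_{k+1})$. It then computes $S_{k+1}$ by a fixed rule from $(S_k,X_{k+1},T_{k+1})$ and fresh randomness. Thus $(S_k)$ is a Markov chain, and we write $P$ for its kernel.

A set $\mathcal C$ is *petite* if one fixed mixture of the laws $P^k(s,\cdot)$ dominates the same nonzero measure for all $s\in\mathcal C$. From such a set, the procedure has a fixed chance of starting afresh. Put
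$$t(s)=\mathbb E_s\big[\min\{k\ge0:S_k\in\mathcal C\}\big].$$
We call the procedure *regular* if, for some petite $\mathcal C$, the function $t$ is finite, $Pt$ is bounded on $\mathcal C$, and $\int t\,d\mu<\infty$. Here $\mu$ is the stationary law, which exists by the first two conditions. The *memory time* of $x$ is
$$m(x)=\frac12\sum_{a=0}^1\mathbb E_\mu\big[t(S_1)\mid X_1=x,\ T_1=a\big].$$
It is the expected time to reach $\mathcal C$ after a unit with covariates $x$, averaged over the two assignments.

An *imbalance-driven rule* sets $T_{k+1}=1$ with probability $g_k(\Lambda_k,X_{k+1})\in[\iota,1-\iota]$, for some $\iota>0$. It is *time-invariant* if $g_k$ does not depend on $k$. It has *negative feedback* if there are a norm $N$ and constants $b,c>0$ such that, for all $k$ and $\lambda$,
$$\mathbb E\big[N(\Lambda_{k+1})^2-N(\Lambda_k)^2\mid\Lambda_k=\lambda\big]\le b-2cN(\lambda).\tag{2}$$
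This is the drift inequality from which Tao and Zhang obtain bounded imbalance. It also follows from the negative feedback condition of Fang and Ma (2026a).

### 2.3 The register procedure

The following procedure shows that our memory bound is sharp. It uses the law of $X$.

Fix $0<\delta<\min\{\pi,1-\pi\}$ and $\varepsilon\in(0,1)$. Call $x$ *outlying* if it lies in $\mathcal O=\{x:\|\phi(x)\|>R\}$, and *ordinary* otherwise. Choose $R\ge1$ so that
$$\tau:=\mathbb E[\ell(X)1_{\mathcal O}(X)]\le\varepsilon\delta/4.$$
Define
$$L_a(x)=\left\lceil\frac{(1+\varepsilon)|a-\pi|\,\ell(x)}{2\delta}\right\rceil,\qquad \bar L=\mathbb E\big[\{\pi L_1(X)+(1-\pi)L_0(X)\}1_{\mathcal O}(X)\big].$$
For $x\in\mathcal O$, let $\theta(x)=1-(1-\pi)/L_1(x)-\pi/L_0(x)\in[0,1]$. Let the kernels $B$ and $Q$ on $\mathcal O^2$ solve
$$\begin{aligned}B(x,y)&=\frac{\ell(x)}{\ell(x)+\ell(y)}\,Q(x,y),\\ Q(y,y')&=(1+\bar L)\,\phi(y)^\top\phi(y')+\mathbb E\big[1_{\mathcal O}(X)\theta(X)B(X,y)B(X,y')\big].\end{aligned}\tag{3}$$
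We use the solution obtained by iteration from $Q=0$, whose convergence is proved in the appendix.

The state consists of $\Lambda_k$ and a register, which is initially empty. A new unit with covariates $y$ is handled as follows.

**Step 1.** If $y$ is ordinary, treat it with probability $\pi-\delta\,\phi(y)^\top\Lambda_k/(R\|\Lambda_k\|)$, where $0/0=0$.

**Step 2.** If $y$ is outlying and the register is empty, treat it with probability $\pi$. Store $y$ and its assignment $a$ during the next $L_a(y)$ arrivals, and then empty the register. The remaining storage time is part of the state.

**Step 3.** If $y$ is outlying and the register already holds $(x,a)$, treat it with probability $\pi-(a-\pi)B(x,y)/L_a(x)$. Do not store it.

## 3 Theoretical Properties

We first give the lower bound on memory.

**Theorem 3.1.** Suppose that Assumption 1 holds. Let a regular procedure be non-inflating and satisfy $\Lambda_n=o_P(\sqrt n)$ and $|g-\pi|\le\delta$ for some $\delta>0$. Then there is a constant $c_0$, depending on the procedure and the law of $X$, such that
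$$m(X)\ge\frac{\ell(X)}{4\delta}-c_0\quad\text{almost surely.}$$

To see the reason, take a set of similar outlying units with total probability $q$. The residual of its indicator has second moment close to $q-q^2\ell$. A non-inflating procedure must produce the reduction $q^2\ell$ through negative correlation between units in this set. Two such units can be correlated only while the earlier one is remembered.

For the next two results, let $F$ be the law of $(T-\pi)\phi(X)$ under CR. Let $\mathbb G$ be the closed subgroup of $\mathbb R^d$ generated by its support. We regard $\Lambda_k$ as taking values in $\mathbb G$.

**Assumption 2.** Some convolution power of $F$ is not singular with respect to Haar measure on $\mathbb G$.

This holds if $\phi(X)$ has a density. For rational $\pi$, it also holds if $\phi(X)$ is integer-valued, or consists of an integer-valued block and a block with a density.

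**Theorem 3.2.** Under Assumption 1, the register procedure satisfies $|g-\pi|\le\delta$, $\Lambda_n=O_P(1)$ and (1). If Assumption 2 also holds and $\mathbb E\|\phi(X)\|^4<\infty$, then it is regular and, for a constant $C$,
$$m(x)\le(1+\varepsilon)^3\,\frac{\ell(x)}{4\delta}+C.$$

Since $\varepsilon$ is arbitrary, $1/(4\delta)$ is the optimal constant for every unbounded feature law meeting these conditions. It does not depend on the law, the dimension or $\pi$. For Tao and Zhang's coin range $[2\pi-\rho,\rho]$, it equals $1/\{4(\rho-\pi)\}$.

Next we turn to rules that remember only the imbalance.

**Theorem 3.3.** Suppose that Assumptions 1 and 2 hold.

(i) A non-inflating, time-invariant, imbalance-driven rule with negative feedback exists if and only if $\phi(X)$ is essentially bounded. In that case it can be chosen to satisfy $\Lambda_n=O_P(1)$ and (1).

(ii) For every imbalance-driven rule with negative feedback, time-invariant or not, there is an $r_0$ with the following property. Let $\mathcal B$ be an open unit ball whose center has norm $r\ge r_0$. Put $A=\{x:\phi(x)\in\mathcal B\}$, $q=\mathbb P(X\in A)$ and $Z=1_A(X)-\Pi1_A(X)$. Then
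$$\liminf_{n\to\infty}\frac1n\,\mathbb ED_n(Z)^2\ \ge\ v\,\mathbb EZ^2+\frac{vq^2r^2}{2}.$$

**Remark 3.1.** The new part of (i) is necessity. Sufficiency applies Tao and Zhang's argument to a coin that is linear in $\phi$, of the type also used by Fang and Ma (2026b). The excess in (ii) rules out an exact guarantee, although it can be very small for light tails.

**Remark 3.2.** Tao and Zhang note that a variance guarantee had not been established for the procedure of Fang and Ma (2026a). By Theorem 3.2 and Corollary 5.2 of the latter paper, its asymptotic variance equals that of a shift-free, time-invariant rule with negative feedback. Under the assumptions of those results, Theorem 3.3(i) shows that the guarantee fails whenever the features are unbounded.

The last result requires neither a Markov structure nor sequential assignment. Call a design for $n$ units *exactly non-inflating* if $\mathbb ED_n(Z)=0$ and $\mathbb ED_n(Z)^2\le nv\,\mathbb EZ^2$ for every square-integrable $Z=z(X)$. The design may inspect all of $X_1,\dots,X_n$ in advance.

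**Theorem 3.4.** (i) Under Assumption 1, every exactly non-inflating design satisfies
$$\mathbb E\big[\Lambda_n^\top\Sigma^{-1}\Lambda_n\big]\ge nv\,\mathbb E\Big(\sqrt{\ell(X)}-\sqrt{n-1}\Big)_+^2\ge n^2v\,\mathbb P\{\ell(X)>4n\}.$$

(ii) Let $\pi=1/2$ and $\phi(X)=X$, where $\mathbb P(X=2^j)\propto2^{-\alpha j}$ for integers $j\ge0$. The infimum of $\mathbb E\Lambda_n^2$ over exactly non-inflating designs has exact order $n^{2-\alpha/2}$ if $2<\alpha<4$. It is bounded if $\alpha\ge4$.

**Remark 3.3.** For $\alpha>3$, every rule with negative feedback has $\sup_n\mathbb E\Lambda_n^2<\infty$. Indeed, negative drift and bounded conditional $p$th moments of the increments, $p>2$, give bounded moments of all orders below $p-1$ (Pemantle and Rosenthal, 1999, Theorem 1). For $3<\alpha<4$, the divergence in Theorem 3.4 is therefore caused by the variance guarantee.

## 4 Conclusion

Under Assumptions 1 and 2, time-invariant imbalance-driven coins with negative feedback can meet Tao and Zhang's guarantees exactly when the features are bounded. Beyond that case, a regular procedure needs memory time proportional to leverage, and we identify the optimal constant under a fourth moment condition.

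Three questions remain open. First, an imbalance-driven rule that violates (2) could remember an outlier by correcting it slowly. We do not know whether such a rule can be non-inflating with $\Lambda_n=O_P(1)$ for normal features. Second, Assumption 2 excludes discrete coordinates when $\pi$ is irrational. Third, the design in Theorem 3.4(ii) is not sequential, and a sequential counterpart would be of interest.

## References

Billingsley, P. (1961). The Lindeberg–Lévy theorem for martingales. *Proc. Amer. Math. Soc.* 12, 788–792.

Fang, H. and Ma, W. (2026a). A general (non-Markovian) framework for covariate adaptive randomization: Achieving balance while eliminating the shift. arXiv:2602.22648.

Fang, H. and Ma, W. (2026b). CBARA: Covariate-balanced-and-adjusted response-adaptive randomization. arXiv:2604.25565.

Glynn, P. W. and Meyn, S. P. (1996). A Liapounov bound for solutions of the Poisson equation. *Ann. Probab.* 24, 916–931.

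Liu, X., Hu, F. and Ma, W. (2025). The properties of covariate-adaptive randomization procedures with possibly unequal allocation ratio. *Ann. Appl. Statist.* 19.

Ma, W., Li, P., Zhang, L.-X. and Hu, F. (2024). A new and unified family of covariate adaptive randomization procedures and their properties. *J. Amer. Statist. Assoc.* 119, 151–162.

Meyn, S. P. and Tweedie, R. L. (2009). *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press.

Pemantle, R. and Rosenthal, J. S. (1999). Moment conditions for a sequence with negative drift to be uniformly bounded in $L^r$. *Stochastic Process. Appl.* 82, 143–155.

Pocock, S. J. and Simon, R. (1975). Sequential treatment assignment with balancing for prognostic factors in the controlled clinical trial. *Biometrics* 31, 103–115.

Tao, Y. and Zhang, L.-X. (2026). An improved minimization method: Eliminating shift and variance inflation while maintaining marginal balance. arXiv:2611.08378.

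Zhang, L.-X. (2026). Covariate-adaptive randomization in clinical trials without inflated variances. arXiv:2602.10760.

Zhao, Z. and Hu, F. (2026). Discretization in covariate-adaptive randomization: Gains and losses. arXiv:2609.11012.

Zhao, Z., Song, Y., Jiang, W. and Tu, D. (2024). Consistent covariance estimation for stratum imbalances under minimization method for covariate-adaptive randomization. *Scand. J. Statist.* 51. arXiv:2209.13117.

---

# SUPPLEMENTARY MATERIAL

## A Proof of the Main Results

Let $\mathcal F_k$ be the history after unit $k$. The constant $C$ may change from line to line, but does not depend on $n$, $x$ or the set $A$. We use four facts from Meyn and Tweedie (2009).

- **(F1)** If $W\ge0$ and $PW\le W-1$ off $\mathcal C$, then $t\le W$. If $\mathcal C$ is petite, $t$ is finite and $Pt$ is bounded on $\mathcal C$, then the chain is positive Harris recurrent (Theorem 11.3.4).
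- **(F2)** For such a chain, if $PW\le W-f+b$ with finite $W,f\ge0$, then $\mu(f)\le b$ (Theorem 14.3.7).
- **(F3)** For such a chain, there is a $c_0$ such that every bounded $f$ with $\mu(f)=0$ has a solution of $h-Ph=f$ with $|h|\le c_0\|f\|_\infty(t+1)$ (Theorem 17.4.2; Glynn and Meyn, 1996).
- **(F4)** For a positive Harris chain, a law of large numbers or central limit theorem that holds from one initial law holds from all (Proposition 17.1.6).

**Proof of Theorem 3.1.** Fix $A$ with $q=\mathbb P(X\in A)>0$, and put $Y_k=(T_k-\pi)1_A(X_k)$. The transitions of $(S_k,X_k,T_k)$ depend only on $S_k$, so this chain is also positive Harris. Hence $n^{-1}\sum_{k\le n}Y_k\to\mathbb E_\mu Y_1$, and tightness forces $\mathbb E_\mu Y_1=0$. Since $A$ is arbitrary,
$$\mathbb P_\mu(T_1=1\mid X_1)=\pi\quad\text{almost surely.}\tag{A.1}$$

Let $f(s)=\mathbb E_sY_1$, so that $|f|\le\delta q$ and $\mu(f)=0$. Take $h$ from (F3), and let $\sigma$ be the hitting time of $\mathcal C$. Optional stopping gives
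$$h(s)=\mathbb E_s\Big[\sum_{k<\sigma\wedge n}f(S_k)+h(S_{\sigma\wedge n})\Big].$$
We have $|h|\le c_0\delta q$ on $\mathcal C$, and $\mathbb E_s[t(S_n)+1;\sigma>n]=\mathbb E_s[\sigma-n+1;\sigma>n]\to0$. Therefore
$$|h|\le\delta q\,(t+c_0).\tag{A.2}$$
In particular, $h\in L^1(\mu)$.

Write $h_k=h(S_k)$. Let $\Phi_K$ be a convex function with $\Phi_K'(u)=\max\{-K,\min(u,K)\}$. By stationarity and the Poisson equation,
$$\mathbb E_\mu\big[\Phi_K(h_1)-\Phi_K(h_0)-\Phi_K'(h_0)(h_1-h_0)\big]=\mathbb E_\mu[\Phi_K'(h_0)f(S_0)].$$
As $K\to\infty$, the left integrand increases to $(h_1-h_0)^2/2$. Dominated convergence on the right gives $\mathbb E_\mu(h_1-h_0)^2=2\mathbb E_\mu[h_0Y_1]<\infty$.

Under $\mu$, the variables $Y_k+h_k-h_{k-1}$ are thus stationary ergodic martingale differences. By (A.1), their variance is
$$s_A^2=vq+2\,\mathbb E_\mu[Y_1h_1].$$
The central limit theorem for such differences (Billingsley, 1961) and (F4) give $n^{-1/2}\sum_{k\le n}Y_k\xrightarrow{d}\mathcal N(0,s_A^2)$.

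Since $\Lambda_n=o_P(\sqrt n)$, the same limit holds for $Z=1_A(X)-\Pi1_A(X)$. Non-inflation therefore yields
$$s_A^2\le vq-vq^2\,\big\|\mathbb E[\phi(X)\mid X\in A]\big\|^2.$$
By (A.1), $|a-\pi|\,\mathbb P_\mu(T_1=a\mid X_1)=v$ for both values of $a$. Together with (A.2), this gives
$$|\mathbb E_\mu[Y_1h_1]|\le2v\delta q^2\,\mathbb E[m(X)+c_0\mid X\in A].$$
Combining the last three displays,
$$\big\|\mathbb E[\phi(X)\mid X\in A]\big\|^2\le4\delta\,\mathbb E[m(X)+c_0\mid X\in A].\tag{A.3}$$

Suppose that $4\delta\{m(X)+c_0\}<\ell(X)$ with positive probability. By a countable covering, there are $u>0$ and a closed ball $\mathcal B\subset\{y:\|y\|^2>u\}$ such that
$$A=\{x:4\delta(m(x)+c_0)<u,\ \phi(x)\in\mathcal B\}$$
has positive probability. Since $\mathcal B$ is convex, the left side of (A.3) exceeds $u$. The right side is at most $u$, a contradiction. ∎

For the remaining proofs, put $N_H=(H^2+N^2)^{1/2}$ for $H\ge0$. If (2) holds conditionally on $\mathcal F_k$, concavity of the square root gives
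$$\mathbb E[N_H(\Lambda_{k+1})-N_H(\Lambda_k)\mid\mathcal F_k]\le\frac{b-2cN(\Lambda_k)}{2N_H(\Lambda_k)}.\tag{A.4}$$
The right side is always at most $b/(2H)$. It is at most $-c/2$ when $N(\Lambda_k)\ge M_H$, for a suitable $M_H>0$.

**Lemma A.1.** Suppose that Assumption 1 holds and that (2) holds conditionally on $\mathcal F_k$. Then $\Lambda_n=O_P(1)$, $\mathbb E\|\Lambda_n\|^2=o(n)$ and $\sum_{k\le n}\mathbb E\|\Lambda_k\|=O(n)$.

*Proof.* Summing (2) gives the last claim.

Let $\Delta_k=N(\Lambda_k)-N(\Lambda_{k-1})$ and $\xi_k=N(\phi(X_k))$, so that $|\Delta_k|\le\xi_k$. Take $K$ so large that $\omega_k=\xi_k1\{\xi_k>K\}$ has mean at most $c/8$. Let $\zeta_k$ be $\Delta_k1\{\xi_k\le K\}$ minus its conditional mean. Then $|\zeta_k|\le2K$, and $\Delta_k\le\zeta_k+\omega_k-3c/8$ whenever $N(\Lambda_{k-1})\ge M_0$. Splitting at the last time before $n$ with $N(\Lambda_k)<M_0$ gives
$$N(\Lambda_n)\le M_0+K+c+\max_{0\le j\le n}\sum_{k=j+1}^n\Big(\zeta_k-\frac c8\Big)+\max_{0\le j\le n}\sum_{k=j+1}^n\Big(\omega_k-\frac c4\Big).$$

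By Azuma's inequality, the first maximum exceeds $u$ with probability at most $\sum_{i\ge1}\exp\{-(u+ci/8)^2/(8K^2i)\}$. Its second moment is thus bounded in $n$. The second maximum has the law of the running maximum of a random walk with negative drift, so it is tight. By Doob's inequality, its second moment is at most $4n\,\mathbb E\omega_1^2$. This proves tightness, and letting $K\to\infty$ proves the second claim. ∎

Let $\eta$ be Haar measure on $\mathbb G$, and let $U_\gamma=\{y\in\mathbb G:\|y\|<\gamma\}$. Let $F_K$ be the part of $F$ contributed by units with $\|\phi(X)\|\le K$.

**Lemma A.2.** Suppose that Assumption 2 holds.

(a) There are $K,k_1,c_1,\gamma>0$ and $z\in\mathbb G$ such that $F_K^{*k_1}\ge c_1\eta$ on $z+U_{2\gamma}$.

(b) For each compact $\mathcal K\subset\mathbb G$, there are $K$, $k_2$ and a nonzero measure $\eta_0$ such that $\sum_{k=1}^{k_2}F_K^{*k}(\cdot-\lambda)\ge\eta_0$ for all $\lambda\in\mathcal K$.

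*Proof.* Since $F_K^{*k}\uparrow F^{*k}$, some power of some $F_K$ dominates $\psi\,d\eta$, where $\psi\ge0$ is bounded, integrable and nonzero. The function $\psi*\psi$ is continuous and nonzero, which proves (a).

The closed additive semigroup generated by $1-\pi$ and $-\pi$ is a group. Hence finite sums of points of $\operatorname{supp}F$ are dense in $\mathbb G$. So each $\lambda_0\in\mathbb G$ has $F_K^{*k}(-\lambda_0-z+U_{\gamma/2})>0$ for some $k$ and all large $K$.

From any point of $\lambda_0+U_{\gamma/2}$, these $k$ steps lead into $-z+U_\gamma$. By (a), another $k_1$ steps give a measure dominating a fixed positive multiple of $\eta|_{U_\gamma}$. A finite cover of $\mathcal K$ proves (b). ∎

**Proof of Theorem 3.2.**

*The procedure is well defined.* Since $R\ge1$, $2v\le1/2$ and $\delta<1/2$,
$$\bar L\le\tau+\frac{\tau}{2\delta}\le\frac\varepsilon4,\qquad\tau\le\frac\varepsilon8.$$
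Equip symmetric measurable kernels with the complete norm $\sup|Q(y,y')|/(\|\phi(y)\|\|\phi(y')\|)$. On the ball of radius $1+\varepsilon$, the map defined by (3) has values of norm at most $1+\bar L+4\tau\le1+\varepsilon$. Its Lipschitz constant there is at most $4\tau\le1/2$. The iteration thus converges to a solution, and
$$|B(x,y)|\le(1+\varepsilon)\min\big\{\|\phi(x)\|\|\phi(y)\|,\ \ell(x)/2\big\}.\tag{A.5}$$
It follows that $|g-\pi|\le\delta$.

*Bounded imbalance.* The matrix $\Sigma_R=\mathbb E[\phi\phi^\top1_{\mathcal O^c}]$ satisfies $\Sigma_R\succeq(1-\tau)I$, and $\mathbb E[\|\phi\|1_{\mathcal O}]\le\tau/R$. Hence
$$\Lambda_k^\top\mathbb E[\Lambda_{k+1}-\Lambda_k\mid\mathcal F_k]\le-\frac\delta R(1-2\tau)\|\Lambda_k\|.$$
So (2) holds conditionally on $\mathcal F_k$, with the Euclidean norm, $c=\delta/(2R)$ and $b=d$. Lemma A.1 gives $\Lambda_n=O_P(1)$.

*The average bias vanishes.* The register evolves in i.i.d. cycles. A cycle consists of one unit that meets an empty register, followed by its storage period if it has one. The mean cycle length is $1/p$, where $p=1/(1+\bar L)$. We claim that every integrable additional covariate $V$ satisfies
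$$\frac1n\sum_{k=1}^n\mathbb E[(T_k-\pi)V_k\mid\mathcal F_{k-1}]\xrightarrow{P}0.\tag{A.6}$$

During a cycle that stores $(x,a)$, the outlying parts of these conditional means sum to $-(a-\pi)\mathbb E[B(x,X)V1_{\mathcal O}]$. This has mean zero over $a$, and each summand is bounded by $\delta\mathbb E|V|$. By the renewal–reward theorem, their contribution to (A.6) tends to zero.

The ordinary parts contribute $-(\delta/R)\,\mathbb E[V\phi1_{\mathcal O^c}]^\top\bar U_n$, where $\bar U_n=n^{-1}\sum_{k<n}\Lambda_k/\|\Lambda_k\|$. As in Tao and Zhang's proof, first take $V$ to be a coordinate of $\phi$. Then (A.6) holds by $\Lambda_n=O_P(1)$ and the martingale law of large numbers. Hence $\Sigma_R\bar U_n\to0$ in probability, which proves (A.6) for all $V$.

*The limit law.* Subtracting a linear function of $\phi(X)$ from $Z$ changes $D_n(Z)$ by $O_P(1)$ and leaves $Z-\Pi Z$ unchanged. Since $\Sigma_R$ is invertible, we may assume that $\mathbb E[Z\phi1_{\mathcal O^c}]=0$.

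Put $Y_k=(T_k-\pi)Z_k$. Let $u(x)=\mathbb E[B(x,X)Z1_{\mathcal O}]$ for $x\in\mathcal O$, and $u=0$ elsewhere. By (A.5), $|u(x)|\le C\|\phi(x)\|$. The conditional mean $f_k=\mathbb E[Y_k\mid\mathcal F_{k-1}]$ is zero if unit $k$ meets an empty register. It equals $-(a-\pi)u(x)/L_a(x)$ if the register holds $(x,a)$. Define martingale differences
$$\xi_k=\begin{cases}Y_k-(T_k-\pi)u(X_k)&\text{if unit }k\text{ meets an empty register},\\ Y_k-f_k&\text{otherwise}.\end{cases}$$
The terms $Y_k-\xi_k$ sum to zero over each complete cycle. Therefore
$$\Big|D_n(Z)-\sum_{k\le n}\xi_k\Big|\le\max_{k\le n}|u(X_k)|=o_P(\sqrt n).$$
Lindeberg's condition holds because $|\xi_k|\le|Z_k|+C\|\phi(X_k)\|+C$.

The identity $(T_k-\pi)^2=v+(1-2\pi)(T_k-\pi)$ and (A.6) show that the average of $\mathbb E[Y_k^2\mid\mathcal F_{k-1}]$ tends to $v\mathbb EZ^2$. The difference $\mathbb E[\xi_k^2-Y_k^2\mid\mathcal F_{k-1}]$ equals $v\mathbb E[u^2-2Zu]$ at an empty register and $-f_k^2$ otherwise. The expected sum of $f_k^2$ over a cycle is $v\mathbb E[(1-\theta)u^2]$. Hence the average conditional variance of $\xi_k$ converges in probability to
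$$v\big\{\mathbb EZ^2-p\big(2\mathbb E[Zu]-\mathbb E[\theta u^2]\big)\big\}.$$

Since $B(x,y)+B(y,x)=Q(x,y)$, equation (3) and Fubini's theorem give
$$2\mathbb E[Zu]-\mathbb E[\theta u^2]=p^{-1}\|\mathbb E[Z\phi1_{\mathcal O}]\|^2=p^{-1}\mathbb E(\Pi Z)^2.$$
The martingale central limit theorem now gives (1).

*Regularity and memory time.* Now impose Assumption 2 and the fourth moment condition. Let $J$ be the remaining storage time, with $J=0$ for an empty register. Set
$$\beta=\frac{2\{1+(1+\varepsilon)\bar L\}}c,\qquad H=\frac{\beta b}{2\varepsilon},\qquad W=(1+\varepsilon)J+\beta N_H(\Lambda),$$
and let $\mathcal C=\{J=0,\ \|\Lambda\|\le M_H\}$.

The drift of $J$ is $-1$ when $J>0$ and $\bar L$ when $J=0$. By (A.4), $PW\le W-1$ off $\mathcal C$, and $PW$ is bounded on $\mathcal C$. Thus $t\le W$.

To see that $\mathcal C$ is petite, apply Lemma A.2(b) to $\{\|\lambda\|\le M_H\}$. Start with an empty register, and suppose that only units with $\|\phi\|\le K$ arrive. Then $J$ stays below a fixed integer $L^*$, and a further $L^*$ ordinary units empty the register. Each assignment has probability at least $\iota=\min\{\pi,1-\pi\}-\delta$. So, for $s\in\mathcal C$,
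$$\sum_{k=1}^{k_2}P^{k+L^*}\big(s,\ \cdot\times\{\text{empty}\}\big)\ge\iota^{k_2+L^*}\,\eta_0*F_R^{*L^*}.$$

By (F2), $\mu(\|\Lambda\|)<\infty$. By the renewal–reward theorem, $\mu(J)\le\mathbb E[L_0(X)^2+L_1(X)^2]<\infty$. Hence $\mu(W)<\infty$, and the procedure is regular.

Given $X_1=x$ and $T_1=a$, the law of $S_0$ has density at most $1/\iota$ with respect to $\mu$. Therefore
$$\mathbb E_\mu[t(S_1)\mid X_1=x,T_1=a]\le(1+\varepsilon)L_a(x)+\beta\|\phi(x)\|+\mu(W)/\iota.$$
Averaging over $a$ gives $m(x)\le(1+\varepsilon)^2\ell(x)/(4\delta)+\beta\sqrt{\ell(x)}+C$, which implies the stated bound. ∎

**Proof of Theorem 3.3.** Every one-step kernel of an imbalance-driven rule dominates $\iota F(\cdot-\lambda)$ at the state $\lambda$.

(i) If $\phi(X)$ is essentially bounded, choose $R$ so that $\mathbb P(X\in\mathcal O)=0$. The register is then never used, and the proof of Theorem 3.2 shows that Step 1 is the required rule.

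Conversely, take a non-inflating time-invariant rule with negative feedback, and let $S_k=\Lambda_k$. By Lemma A.2(b), $\mathcal C=\{\lambda\in\mathbb G:N(\lambda)\le M_0\}$ is petite. By (A.4) and (F1), $t\le2N/c$, so $Pt$ is bounded on $\mathcal C$. By (2) and (F2), $\mu(N)<\infty$. The rule is therefore regular, and
$$m(x)\le\frac2c\big\{\mu(N)/\iota+N(\phi(x))\big\}\le C\big(1+\sqrt{\ell(x)}\big).$$
Lemma A.1 allows us to apply Theorem 3.1 with $\delta=1$. This gives $\ell(X)\le C(1+\sqrt{\ell(X)})$ almost surely, so $\phi(X)$ is essentially bounded.

(ii) Let $\mathbb G_0$ be the closed group generated by $\operatorname{supp}F-\operatorname{supp}F$. Any two possible values of $\Lambda_k$ differ by an element of $\mathbb G_0$. Start two copies of the chain at the same time from $\lambda$ and $\lambda'$, with $\lambda-\lambda'\in\mathbb G_0$. We claim that they can be coupled to meet in expected time at most
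$$C(1+\|\lambda\|+\|\lambda'\|),\tag{A.7}$$
uniformly in the starting time.

Take $H=2b/c$ and $\mathcal D=\{N(\lambda)\le M_H,\ N(\lambda')\le M_H\}$. By (A.4), $N_H(\lambda)+N_H(\lambda')$ has drift at most $-c/4$ off $\mathcal D$. Independent copies thus enter $\mathcal D$ in expected time at most $4\{N_H(\lambda)+N_H(\lambda')\}/c$.

The set $\operatorname{supp}F-\operatorname{supp}F$ is symmetric and contains zero. Its $k$-fold sums therefore increase to a dense subset of $\mathbb G_0$. By compactness, there is a $k_3$ such that independent copies started in $\mathcal D$ are within distance $\gamma$ after $k_3$ steps, with probability bounded below. By Lemma A.2(a), their laws after $k_1$ further steps share a component of fixed positive mass.

Thus, from $\mathcal D$, a coupling attempt of length $k_3+k_1$ succeeds with probability bounded below. The expected value of $N_H(\lambda)+N_H(\lambda')$ at its end is bounded by a constant. After each failure, run the copies independently until they return to $\mathcal D$, and try again. Summing the resulting geometric series proves (A.7).

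Now put $Y_k=(T_k-\pi)1_A(X_k)$ and
$$h_k(\lambda)=\sum_{j=k+1}^n\big\{\mathbb E[Y_j\mid\Lambda_k=\lambda]-\mathbb EY_j\big\}.$$
We have $|\mathbb E[Y_j\mid\Lambda_{j-1}]|\le q$. Averaging (A.7) over $\lambda'$ distributed as $\Lambda_k$ gives $|h_k(\lambda)|\le Cq(1+\|\lambda\|+\mathbb E\|\Lambda_k\|)$. Since $X_k$ is independent of $\Lambda_{k-1}$,
$$\Big|\operatorname{Cov}\Big(Y_k,\sum_{j=k+1}^nY_j\Big)\Big|=|\mathbb E[Y_kh_k(\Lambda_k)]|\le Cq^2\big(1+r+\mathbb E\|\Lambda_{k-1}\|+\mathbb E\|\Lambda_k\|\big).$$

Let $e_n=\mathbb ED_n(1_A)$. Then $\sum_k\mathbb EY_k^2=nvq+(1-2\pi)e_n$ and $|\mathbb EY_k|\le q$. By Lemma A.1,
$$\mathbb ED_n(1_A)^2\ge nvq+(1-2\pi)e_n+e_n^2-Cnq^2(1+r)\ge nvq-\tfrac14-Cnq^2(1+r).$$
Since $\mathbb E\|\Lambda_n\|^2=o(n)$, it follows that
$$\liminf_nn^{-1}\mathbb ED_n(Z)^2\ge vq-Cq^2(1+r).$$
On the other hand, $v\mathbb EZ^2\le vq-vq^2(r-1)^2$ for $r\ge1$. The difference is at least $vq^2r^2/2$ for all large $r$. ∎

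**Proof of Theorem 3.4.** (i) On $L^2$ of the law of $X$, define an operator $V$ by
$$\langle z,Vz'\rangle=\mathbb E[D_n(z)D_n(z')]/(nv).$$
The hypothesis gives $0\preceq V\preceq I$.

Let $A$ have probability $q$. Since $\mathbb ED_n(1_A)=0$, the diagonal terms of $\mathbb ED_n(1_A)^2$ sum to $nvq$. Since $(T_i-\pi)(T_j-\pi)\ge-v$, the other terms sum to at least $-n(n-1)vq^2$. Hence $\langle1_A,(I-V)1_A\rangle\le(n-1)q^2$.

For a unit vector $e$, the Cauchy–Schwarz inequality for the form $I-V$ gives
$$\langle1_A,(I-V)e^\top\phi\rangle\le q\sqrt{n-1}.$$
As $A$ and $e$ are arbitrary, $\|\phi-V\phi\|\le\sqrt{n-1}$ almost surely, where $V$ acts coordinatewise. Since $V\succeq V^2$,
$$\frac{\mathbb E\|\Lambda_n\|^2}{nv}=\sum_{j=1}^d\langle\phi_j,V\phi_j\rangle\ge\mathbb E\|V\phi\|^2\ge\mathbb E\big(\|\phi\|-\sqrt{n-1}\big)_+^2.$$
The last integrand exceeds $n$ when $\ell>4n$.

(ii) The lower bound follows from (i). For the upper bound, take $n$ large. Let $p_j=\mathbb P(X=2^j)$, and let $n_j$ count the units with $X_i=2^j$. Let $\epsilon_j$ be independent fair signs. For an integer $J$ chosen below, put $E=\{n_0\ge2^{J+1}\}$.

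Assign the units so that the sum $s_j$ of $2T_i-1$ over level $j$ is
$$s_j=\epsilon_j1\{n_j\text{ odd}\}\quad(j\ge1),\qquad s_0=\epsilon_01\{n_0\text{ odd}\}-1_E\sum_{j=1}^J2^js_j.$$
This is feasible because $s_j\equiv n_j\pmod2$ and $|s_j|\le n_j$.

Write $z_j=z(2^j)$, $\kappa_j=\mathbb P(n_j\text{ odd})$ and $\nu_j=np_j$, so that $\kappa_j\le\min\{1,\nu_j\}$. The independent signs give $\mathbb ED_n(z)=0$ and
$$4\mathbb ED_n(z)^2\le z_0^2+\sum_{j\ge1}\kappa_j\big(|z_j|+1\{j\le J\}2^j|z_0|\big)^2.$$
For real $x$ and $y$, the Cauchy–Schwarz inequality gives
$$\kappa_j(x+y)^2\le\nu_jx^2+\frac{\kappa_j\nu_j}{\nu_j-\kappa_j}\,y^2.$$
The last coefficient is at most $2$ if $\nu_j\ge2$. Otherwise it is at most $2e^4$, because $\nu_j-\kappa_j\ge2\mathbb P(n_j=2)\ge\nu_j^2e^{-4}/2$. Hence, for an absolute constant $C_1$,
$$4\mathbb ED_n(z)^2\le C_14^Jz_0^2+n\sum_{j\ge1}p_jz_j^2.$$

Let $J$ be the largest integer with $C_14^J\le np_0$. The design is then exactly non-inflating. Since $2^J$ has order $\sqrt n$, the probability $\mathbb P(E^c)$ is exponentially small. Finally,
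$$4\mathbb E\Lambda_n^2\le1+4^{J+1}\mathbb P(E^c)+n\sum_{j>J}p_j4^j=O\big(1+n^{2-\alpha/2}\big).\qquad∎$$
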